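# Never worse than the experiment: the price of safe adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vector of experimental estimates is to be combined with observational estimates of unknown bias. We call a combination *safe* if its mean squared error never exceeds that of the experiment, whatever the bias. We prove that any gain in precision that persists in smaller samples can be obtained safely, at a cost of at most a universal constant times the largest experimental variance. The constant does not depend on the dimension, the covariances, the estimation method, or the size of the bias. Hence, for every star-shaped set of priors, a safe estimator attains the robust Bayes risk up to this constant, and the same holds adaptively over any family of such sets. We also find the sharp threshold beyond which safety leaves the minimax adaptation regret asymptotically unchanged. With spherical errors, the number of effects must exceed $2/(1-\log 2)\approx 6.52$ times the logarithm of the variance ratio.

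KEYWORDS: robust Bayes; adaptive estimation; Stein effect; data combination

## 1 Introduction

### 1.1 Motivation and results

An observational study can make the results of a small randomized controlled trial (RCT) much more precise. It can also make them worse. Delatte (2026) asks whether one can gain the precision and keep the credibility of the experiment. He models the bias by sets of priors and obtains two groups of adaptive estimators. Those based on minimax regret favor precision, and those based on empirical Bayes favor protection against bias. For a scalar effect, both must do worse than the RCT at some values of the bias. For a vector of effects, he observes that one class of priors leads to the estimator of Green and Strawderman (1991), which never does.

That estimator exploits only one kind of belief, namely that the bias has small Euclidean norm. A researcher may instead believe that the bias is sparse, monotone across subgroups, or of low rank, without knowing to what degree. How much of the value of such beliefs remains if the estimator must never be worse than the RCT, even when the beliefs are false?

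Our first result is that all of it remains, up to the variance of a bounded number of coordinates. Take any estimation method, and record at each value of the bias its worst standardized risk over all smaller sample sizes. Theorem 2.1 gives a safe estimator whose risk exceeds this benchmark by at most a universal constant. It assumes no regularity of the method and no bound on the bias. For sets of priors that are closed under shrinking the bias, safety therefore adds at most a constant to the robust Bayes risk (Corollary 2.2). In every dimension $p\ge2$ the constant must be at least 2, and for general sets of priors safety can cost the entire gain (Proposition 2.3).

Our second result concerns adaptation regret, which is a ratio of risks. An additive constant can matter for this ratio when the observational study is very precise. Theorem 4.1 identifies the only obstruction, an exponentially small floor on the risk of safe estimators, and gives its exact exponent for arbitrary covariances. Once the dimension passes the resulting threshold, one need not choose between minimax regret and protection against bias.

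Section 2 states the universal bound and its consequences. Section 3 constructs the estimator. Section 4 gives the threshold. The proofs are in Appendix A.

### 1.2 Literature review

Minimizing Bayes risk under a cap on the maximal risk goes back to Hodges and Lehmann (1952). In dimensions one and two the unbiased estimator is admissible (Stein, 1956), so a useful cap must lie above its risk. This case is studied by Bickel (1984), Armstrong, Kline, and Sun (2025), and Koenker and Gu (2026).

In higher dimensions, safe estimators have been built for particular kinds of prior information. They shrink toward a point (James and Stein, 1961), several subspaces (George, 1986), or a smooth convex set (Kuriki and Takemura, 2000). Others use a Gaussian prior under heteroskedasticity (Berger, 1982; Tan, 2015) or apply thresholding (Zhou and Hwang, 2005). Hansen (2015) computes efficiency bounds within a class of orthogonally invariant safe estimators. We know of no published result that bounds the price of safety for arbitrary methods uniformly in the dimension and the bias. Our lower bound also needs no rotation invariance. Trippe, Deshpande, and Broderick (2022) certify with high probability that an estimate improves on a default. One step in the proof of Theorem 4.1 is close to their idea, although such a certificate does not by itself give domination in risk.

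Our construction uses several known tools. These are Stein's (1981) identity, the splitting of a Gaussian observation by added noise, the entropy variational formula as used in PAC-Bayes theory (Catoni, 2007), and the analysis of exponential weights by Leung and Barron (2006). The role of large scales is suggested by Brown's (1971) link between admissibility and recurrence. The new ingredients are a Lipschitz measure of the gain of an arbitrary estimator, its conversion into a safe estimator across scales, and an aggregation scheme whose total cost is bounded.

**Notation.** The Euclidean norm is $|\cdot|$, and Lipschitz constants refer to it. We write $Z\sim\mathcal N(0,I_p)$ and $x_+=\max(x,0)$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. We use repeatedly that an $L$-Lipschitz function $f$ satisfies $\operatorname{Var}f(Z)\le L^2$ and $\mathbb Ee^{s(f(Z)-\mathbb Ef(Z))}\le e^{s^2L^2/2}$.

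## 2 Existence of safe and nearly robust Bayes estimators

### 2.1 Gaussian limit experiment and standardization

We use the multivariate model of Delatte (2026, Appendix A.3). The estimators $\hat\tau_{\rm RCT}\sim\mathcal N(\tau,\Sigma_{\rm RCT})$ and $\hat\tau_{\rm OS}\sim\mathcal N(\tau+\beta,\Sigma_{\rm OS})$ are independent in $\mathbb R^p$, with known positive definite covariances. Put $\Sigma=\Sigma_{\rm RCT}+\Sigma_{\rm OS}$, $w=\Sigma_{\rm RCT}\Sigma^{-1}$, and $b=\Sigma^{-1/2}\beta$. Then
$$X=\Sigma^{-1/2}(\hat\tau_{\rm OS}-\hat\tau_{\rm RCT})=b+Z .$$
Translation equivariant estimators of $\tau$ have the form $(I-w)\hat\tau_{\rm RCT}+w(\hat\tau_{\rm OS}-\Sigma^{1/2}h(X))$.

Write $\Sigma^{1/2}w^\top w\Sigma^{1/2}=\lambda W$, where $W$ has largest eigenvalue one, and set
$$\langle x,y\rangle=x^\top Wy,\qquad \|x\|^2=\langle x,x\rangle,\qquad d=\operatorname{tr}W .$$
Note that $|Wx|\le\|x\|\le|x|$. The pooled estimator, given by $h=0$, is independent of $X$. The mean squared error of the combination is therefore
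$$\lambda\,\big(V+R(h,b)\big),\qquad R(h,b)=\mathbb E\|h(b+Z)-b\|^2,$$
where $\lambda V=\operatorname{tr}(\Sigma_{\rm RCT}-w\Sigma_{\rm RCT})$. The unit $\lambda$ is at most the largest eigenvalue of $\Sigma_{\rm RCT}$.

We call $d$ the effective dimension and $\kappa=d/V$ the variance ratio. With spherical errors, $W=I_p$, $d=p$, and $\kappa=\sigma^2_{\rm RCT}/\sigma^2_{\rm OS}$. The RCT estimator corresponds to $h(X)=X$, which is minimax with constant risk $d$. We call $h$ **safe** if $R(h,b)\le d$ for all $b\in\mathbb R^p$.

### 2.2 Safe estimators: a universal bound

A *procedure* is any family $(h_t)_{t\ge1}$ of measurable estimators, where $h_t$ is used when the noise variance is multiplied by $t$. Thus $h_t$ describes what a method does when both samples are $t$ times smaller. Its standardized risk and gain are
$$r_t(b)=t^{-1}\,\mathbb E\|h_t(b+\sqrt t\,Z)-b\|^2,\qquad k_t(b)=d-r_t(b).$$

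**Theorem 2.1.** *There is a universal constant $C$ with the following property. For every $p$, every $W$, and every procedure, there is a safe estimator $h^\circ$ such that*
$$R(h^\circ,b)\le \sup_{t\ge1}r_t(b)+C\qquad\text{for all } b\in\mathbb R^p. \tag{1}$$
*Moreover, $R(h^\circ,b)\le \sup_{1\le t\le4}r_t(b)+C$ at every $b$ such that*
$$\frac1n\sum_{j=1}^n\sqrt{k_{4^j}(b)_+}\ \ge\ 100\qquad\text{for all } n\ge1. \tag{2}$$

The second statement is the stronger one. The full gain only has to persist when the samples shrink by a factor of four. At coarser scales a bounded gain suffices, and only on average.

A single estimator $h$ generates the procedure $h_t(x)=\sqrt t\,h(x/\sqrt t)$, for which $r_t(b)=R(h,b/\sqrt t)$. So **every** estimator $h$ has a modification $h^\circ$ with
$$R(h^\circ,b)\le\min\{d,\ \bar R(h,b)+C\}\quad\text{for all } b,\qquad\text{where }\ \bar R(h,b)=\sup_{0\le\theta\le1}R(h,\theta b). \tag{3}$$
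If the risk of $h$ does not decrease as the bias is scaled up, then $\bar R=R$.

*Remark 2.1.* The constant produced by the proof is large, and we have not optimized it. The theorem settles the order of the price of safety, but it does not supply a tuned estimator for small problems. As always with the Stein effect, safety refers to the total risk and not to each coordinate.

### 2.3 Sets of priors and adaptation regret

For a set $\Gamma$ of priors on $b$, let $B(h,\Gamma)=\sup_{\pi\in\Gamma}\int R(h,b)\,d\pi(b)$. The robust Bayes risk is $B^*(\Gamma)=\inf_hB(h,\Gamma)$. For a family $\mathfrak F$ of such sets, the worst-case adaptation regret of Delatte (2026) is
$$\mathcal A(h)=\sup_{\Gamma\in\mathfrak F}\frac{V+B(h,\Gamma)}{V+B^*(\Gamma)} .$$
Let $\mathcal A^*$ be its infimum over all estimators, and $\mathcal A^\circ$ its infimum over safe estimators.

We call $\Gamma$ *star-shaped* if it contains the law of $\theta(b)b$ whenever it contains the law of $b$ and $\theta:\mathbb R^p\to[0,1]$ is measurable. In words, a researcher who allows for some bias also allows for a smaller bias in the same direction. The moment, support, and contamination classes of Delatte (2026) are star-shaped in any dimension and for any norm. So are classes defined by sparsity, sign, monotonicity, or rank restrictions.

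**Corollary 2.2.** *Let $\Gamma$ and all members of $\mathfrak F$ be star-shaped.*

1. *For every $h$ there is one safe $h^\circ$ with $B(h^\circ,\Gamma')\le B(h,\Gamma')+C$ for all star-shaped $\Gamma'$. In particular, some safe estimator has $B(h^\circ,\Gamma)\le B^*(\Gamma)+C$.*
2. *$\mathcal A^*\le\mathcal A^\circ\le\mathcal A^*+C\kappa/d$.*
3. *Let $\Gamma^\varepsilon=\{\varepsilon\pi+(1-\varepsilon)\nu:\pi\in\Gamma,\ \nu\text{ arbitrary}\}$. One safe estimator satisfies, for all $\varepsilon\in(0,1]$,*
$$\varepsilon B^*(\Gamma)+(1-\varepsilon)d\ \le\ B^*(\Gamma^\varepsilon)\ \le\ B(h^\circ,\Gamma^\varepsilon)\ \le\ \varepsilon B^*(\Gamma)+(1-\varepsilon)d+C\varepsilon .$$

By the last statement, there is no need to decide how much to trust the beliefs in $\Gamma$. The same estimator is robust Bayes, up to a constant, for every degree of trust.

### 2.4 Examples: sparsity, convex constraints, lattices

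In this section $W=I_p$.

*Example 2.1.* Suppose at most $s\ge1$ coordinates are biased. The SLOPE estimator does not use $s$, and its maximal risk on this set is $(2+o(1))s\log(p/s)$ when $s/p\to0$, which is the minimax value (Su and Candès, 2016). By (3), one estimator has the same sharp adaptive guarantee and is never worse than the RCT.

*Example 2.2.* Let $\Pi$ be the projection onto any closed convex set $K$. The map $\sigma\mapsto|\Pi(b+\sigma z)-b|/\sigma$ is nonincreasing on $(0,\infty)$ (Calamai and Moré, 1987, Lemma 2.2). Taking $h_t=\Pi$ in (1) gives a safe estimator with $R(h^\circ,b)\le R(\Pi,b)+C$ at every $b\in K$. This covers all least squares estimators under convex shape constraints.

The next result shows that neither the constant nor the condition on large scales can be removed.

**Proposition 2.3.** *Let $p\ge2$, $a>0$, and $\Theta_a=\{0\}^2\times a\mathbb Z^{p-2}$. Every safe estimator satisfies $\sup_{b\in\Theta_a}R(h,b)=p$.*

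*Remark 2.2.* The priors on $\{0\}^2\times\mathbb R^{p-2}$ form a star-shaped set with robust Bayes risk $p-2$. Hence the constant in Corollary 2.2 is at least 2. The priors on $\Theta_a$ have robust Bayes risk tending to zero as $a\to\infty$, so without star-shapedness the price of safety can approach $p$. Finally, consider the procedure that sets the first two coordinates to zero, and rounds the others to $a\mathbb Z$ only when $t\le4$. For large $a$ and $p$, it shows that $100$ cannot be replaced by $\sqrt2$ in (2).

## 3 A multiscale approach to safety

The estimator is built in two stages. The first produces a safe estimator that captures a fixed fraction of the available gain, together with an observable measure of its safety margin. The second spends this margin to recover the rest of the gain.

### 3.1 A safe estimator with an observable margin

An estimator gains when it moves the observation in a direction opposed to the noise. For an arbitrary estimator, this alignment may be erratic, and the gain may come from rare events. The first lemma replaces the direction by one whose alignment is controlled by a Lipschitz statistic.

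**Lemma 3.1.** *Let $a:\mathbb R^p\to\mathbb R^p$ be measurable with $\|a\|\le1$. There are a measurable field $A$ with $\|A\|\le1$ and a $3$-Lipschitz function $F:\mathbb R^p\to[0,\sqrt d]$ such that, for every $b$:*

1. *$-\mathbb E\langle A(b+Z),Z\rangle\ge\mathbb EF(b+Z)-3$;*
2. *$\mathbb EF(b+\sqrt2Z)\ge(\mathbb E[\xi_+^2]/3)^{1/2}-8$, where $\xi=-\langle a(b+\sqrt3Z),Z\rangle$.*

The term $-3$ is a possible loss, and safety allows none. We apply the lemma at all scales and let the gains at coarser scales pay for the losses at finer ones. Define $\psi(z)=e^z$ for $z\le0$ and $\psi(z)=1+z/2$ for $z\ge0$.

**Proposition 3.2.** *Given a procedure, let $m_j(b)=k_{3\cdot4^j}(b)_+^{1/2}$ for $j\ge0$. Suppose that the set*
$$\mathcal B=\{b:\ m_0(b)+\dots+m_{n-1}(b)\ge100n\ \text{ for all } n\ge1\}$$
*is nonempty. There are a field $G$ with $\|G\|\le2\sqrt d$ and a $6$-Lipschitz function $\Phi$ such that $H=\psi(\Phi(b+Z))^2$ and $\bar H=\exp\mathbb E\log H$ satisfy:*

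1. *$\mathbb E\|Z+G(b+Z)\|^2\le d-2\,\mathbb EH$ for all $b\in\mathbb R^p$;*
2. *$\mathbb E\Phi(b+Z)\ge m_0(b)/5$ for all $b\in\mathcal B$;*
3. *$\bar H\ge m_0(b)^2/100-C$ and $\mathbb EH-\bar H\le C$ for all $b\in\mathcal B$.*

The margin $H$ may be of order $d$, yet its arithmetic and geometric means differ by at most a constant. This difference will bound the total cost of the second stage.

### 3.2 Recovering the full gain

Let $X_t$, for $t\ge1$, be $X$ plus an independent Brownian motion run for time $t-1$. Then $X_t\sim\mathcal N(b,tI_p)$. Put $\mathcal F_t=\sigma(X_u:u\ge t)$ and $S(z)=\log(1+e^z)$. The next lemma adapts the argument of Leung and Barron (2006) to this filtration, with random prior log-odds $z$.

**Lemma 3.3.** *Let $1\le t'<t$. Let the vectors $G,g$ and the integrable scalar $z$ be $\mathcal F_t$-measurable. Define*
$$U=\frac{X_t-X_{t'}}{t-t'},\qquad \omega=S'\Big(z+\frac{t-t'}4\big(\|U+G\|^2-\|U+g\|^2\big)\Big),\qquad G'=G+\omega(g-G).$$
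*With $\chi=S'(\mathbb Ez)$,*
$$\mathbb E\|Z+G'\|^2\le\mathbb E\|Z+G\|^2+\frac{4\,\mathbb ES(z)}{t-t'}, \tag{4}$$
$$\mathbb E\|Z+G'\|^2\le(1-\chi)\mathbb E\|Z+G\|^2+\chi\,\mathbb E\|Z+g\|^2+\frac{4\,(\mathbb ES(z)-S(\mathbb Ez))}{t-t'}. \tag{5}$$

We use (4) for safety and (5) for precision. The estimator of Theorem 2.1 applies the lemma repeatedly while the added noise is removed.

**Algorithm (safe modification).** Let $s_n=2^{-n}/3$, $t_n=1+s_n$, and $\sigma^2=t_0=4/3$. Choose $N$ with $s_N\le1/d$.

1. Apply Proposition 3.2 to the procedure $x\mapsto h_{\sigma^2t}(\sigma x)/\sigma$. Set $G_0=G(X_{t_0}/\sigma)/\sigma$ and $H=\psi(\Phi(X_{t_0}/\sigma))^2$.
2. For $n=0,\dots,N-1$, obtain $G_{n+1}$ from Lemma 3.3 with $(t,t')=(t_n,t_{n+1})$, $G=G_n$, and
$$g=g_n=\frac{h_{t_n}(X_{t_n})-X_{t_n}}{t_n},\qquad z=z_n=2\log\frac{s_nH}{128}.$$
3. Return $h^\circ(X)=X+\mathbb E[G_N\mid X]$.

The last expectation is over the simulated noise, so it does not involve $b$.

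## 4 A sharp threshold for the adaptation regret

Corollary 2.2 shows that safety has a negligible effect on regret when $d$ is large compared with $\kappa$. In fact, it suffices that $d$ exceed a multiple of $\log\kappa$. Define
$$\Lambda=\sup_{0\le s<1/2}\Big\{2sd+\tfrac12\log\det(I-2sW)\Big\},$$
the Chernoff exponent of the event $\|Z\|^2\ge2d$. Since $2sx\le-\log(1-2sx)\le-x\log(1-2s)$ for $x\in[0,1]$,
$$\tfrac12(1-\log2)\,d\le\Lambda\le\tfrac12d,$$
with equality on the left for spherical errors.

**Theorem 4.1.** *There are universal constants $C$ and $d_0$ such that the following holds for $d\ge d_0$, with $\eta=C\sqrt{(\log d)/d}$.*

1. *For every $h$ there is a safe $h^\circ$ with $R(h^\circ,b)\le(1+\eta)\bar R(h,b)+d\,e^{-\Lambda+\eta d}$ for all $b\in\mathbb R^p$.*
2. *Every safe $h$ satisfies $R(h,0)\ge d\,e^{-\Lambda-\eta d}$.*

The exponent has a simple source. Pooling is worse than the RCT once $\|b\|^2$ exceeds $d$, and at that point $\|X\|^2$ is about $2d$. A safe estimator must react to such observations, which also occur under $b=0$ with probability about $e^{-\Lambda}$.

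**Corollary 4.2.** *Let $d\ge d_0$, and let $\mathfrak F$ be a family of star-shaped sets that includes the no-bias set $\{\delta_0\}$. Then*
$$\max\{\mathcal A^*,\ \kappa e^{-\Lambda-\eta d}\}\ \le\ \mathcal A^\circ\ \le\ (1+\eta)\mathcal A^*+\kappa e^{-\Lambda+\eta d}.$$

Fix $\epsilon>0$ and let $d\to\infty$. If $\log\kappa\le(1-\epsilon)\Lambda$, then $\mathcal A^\circ/\mathcal A^*\to1$ uniformly over all such families. If $\log\kappa\ge(1+\epsilon)\Lambda$, every safe estimator has regret exponentially large in $d$. The threshold does not depend on the sets of priors.

*Example 4.1.* Take spherical errors and the moment classes $\{\pi:\mathbb E_\pi|b|^2\le pM\}$, $M\ge0$, whose robust Bayes risks are $pM/(1+M)$. Let $\ell=\sqrt p+\sqrt{2\log(1+\kappa)}$ and $h(x)=(1-\ell/|x|)_+x$. Its error is at most $\min\{|b|+(|Z|-\ell)_+,\ \ell+|Z|\}$. Hence $R(h,b)\le\min\{2|b|^2+4/\kappa,\ 4\ell^2\}$ and $\mathcal A^*\le8\ell^2/p$. Safety and bounded regret are therefore compatible as soon as
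$$p\ge(1+\epsilon)\,\frac{2\log\kappa}{1-\log2},$$
and the constant is sharp. The estimator of Green and Strawderman (1991) has $R(h,0)=2$. Its regret is at least $1+2\kappa/p$, which is bounded only when $p$ is at least of order $\kappa$.

## Appendix A Proofs

### A.1 Proofs for Section 2

Theorem 2.1 is proved at the end of Section A.2.

*Proof of Corollary 2.2.* By Fatou's lemma, $R(h,\cdot)$ is lower semicontinuous. So $\bar R(h,b)$ is the supremum of $R(h,\theta b)$ over rational $\theta\in[0,1]$. A maximum over finitely many $\theta$ is attained by a measurable $\theta(b)$. Monotone convergence then gives, for star-shaped $\Gamma$,
$$\sup_{\pi\in\Gamma}\int\bar R(h,b)\,d\pi(b)=B(h,\Gamma). \tag{6}$$
Part 1 follows from (3) and (6). Part 2 follows because each denominator in $\mathcal A$ is at least $V=d/\kappa$. For part 3, note that $B(h,\Gamma^\varepsilon)=\varepsilon B(h,\Gamma)+(1-\varepsilon)\sup_bR(h,b)$. The last supremum is at least $d$ for every $h$, and equals $d$ for safe $h$. ∎

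*Proof of Proposition 2.3.* Let $h$ be safe, with bias function $m(b)=\mathbb Eh(b+Z)-b$. Since the risk is finite, $m$ is smooth, and expanding the square gives $R(h,b)\ge p+2\operatorname{div}m(b)+|m(b)|^2$. For Lipschitz $\varphi$ with compact support, integration by parts gives
$$\int(p-R(h,b))\varphi^2\,db\le\int(4\varphi\,m^\top\nabla\varphi-|m|^2\varphi^2)\,db\le4\int|\nabla\varphi|^2db. \tag{7}$$

Suppose that $R(h,\cdot)\le p-2\gamma$ on $\Theta_a$ for some $\gamma>0$. For each $b$, the function
$$v\mapsto e^{|v|^2/2}\,\mathbb E|h(b+v+Z)-b|^2=\mathbb E\big[|h(b+Z)-b|^2e^{v^\top Z}\big]$$
is convex and nonnegative. By safety it is at most $e^2(\sqrt p+2)^2$ on $|v|\le2$. It is thus Lipschitz on $|v|\le1$, uniformly in $b$. So for some $r>0$ we have $R(h,\cdot)\le p-\gamma$ within distance $r$ of $\Theta_a$.

In (7), take $\varphi(b)=\varphi_1(b_1,b_2)\varphi_2(b_3/L,\dots,b_p/L)$, where each factor equals one on the unit ball and $\varphi_2$ is fixed (omit $\varphi_2$ if $p=2$). The integrand on the left is nonnegative. Dividing by $L^{p-2}$ and letting $L\to\infty$ gives a positive lower bound on $\int_{\mathbb R^2}|\nabla\varphi_1|^2$ that does not depend on $\varphi_1$. But for $\varphi_1(x)=(1-(\log|x|)_+/\log T)_+$ this integral is $2\pi/\log T$, which tends to zero. ∎

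### A.2 Proofs for Section 3 and proof of Theorem 2.1

*Proof of Lemma 3.1.* Let $Y(x,y)=\langle a(y),x-y\rangle$ and $P_x=\mathcal N(x,I_p)$. Define
$$\tilde F(x)=\sup_{s>0}\Big\{\frac1s\log\int e^{sY(x,y)}dP_x(y)-2s\Big\},\qquad F=\tilde F_+ .$$
Since $Y\le\|x-y\|$, Gaussian concentration gives $\tilde F\le\sqrt d$.

Let $K_x(Q)$ be the relative entropy of $Q$ with respect to $P_x$. The Gibbs variational formula and the identity $\inf_{s>0}(K/s+2s)=\sqrt{8K}$ give
$$\tilde F(x)=\sup_Q\Big\{\int Y(x,y)\,dQ(y)-\sqrt{8K_x(Q)}\Big\}.$$
The supremum is over $Q$ with finite relative entropy, a class that does not depend on $x$. If $Q$ has mean $\mu$, then $2K_x(Q)=2K_\mu(Q)+|x-\mu|^2$. The two terms in braces are therefore $1$-Lipschitz and $2$-Lipschitz in $x$. Hence $F$ is $3$-Lipschitz.

Enumerate the positive rationals, and let $s(x)$ be the first that comes within $1$ of the supremum defining $\tilde F(x)$. Let $Q_x$ have $P_x$-density proportional to $e^{s(x)Y(x,\cdot)}$. This measure attains the Gibbs formula at $s(x)$, so
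$$\int Y(x,y)\,dQ_x(y)-\sqrt{8K_x(Q_x)}\ge\tilde F(x)-1. \tag{8}$$
Set $A(x)=\int a\,dQ_x$ if $\tilde F(x)>0$, and $A(x)=0$ otherwise.

*Part 1.* Let $x=b+Z$ and $\zeta(y)=\langle a(y),Z+x-y\rangle$, so that $-\langle a(y),Z\rangle=Y(x,y)-\zeta(y)$. Put $M=\int e^{\zeta^2/8}dP_x\ge1$. If $y=x+Z'$ with $Z'$ an independent copy of $Z$, then $\zeta=\langle a(b+Z+Z'),Z-Z'\rangle$. Given $Z+Z'$, this is centered normal with variance at most $2$. Hence $\mathbb EM\le\sqrt2$.

The variational formula gives $\int\zeta^2dQ_x\le8K_x(Q_x)+8\log M$. Thus $\int\zeta\,dQ_x\le\sqrt{8K_x(Q_x)}+\sqrt{8\log M}$. By (8),
$$-\langle A(x),Z\rangle\ge F(x)-1-\sqrt{8\log M},$$
and this also holds when $\tilde F(x)\le0$. By Jensen's inequality, $\mathbb E\sqrt{8\log M}\le\sqrt{4\log2}<2$.

*Part 2.* Now let $x\sim\mathcal N(b,2I_p)$ and $y\mid x\sim P_x$, and write $y=b+\sqrt3Z$. Then $\mathbb E[x-y\mid y]=-Z/\sqrt3$, so $\mathbb E[Y\mid y]=\xi/\sqrt3$. By the definition of $F$, $\mathbb E[e^{s(Y-F(x))}\mid x]\le e^{2s^2}$ for all $s>0$. Hence $\mathbb P(Y-F(x)>r)\le e^{-r^2/8}$ for $r>0$, and $\mathbb E(Y-F(x))_+^2\le8$. Also $\operatorname{Var}F(x)\le18$. The inequalities of Jensen and Minkowski give
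$$(\mathbb E\xi_+^2/3)^{1/2}\le(\mathbb EY_+^2)^{1/2}\le\mathbb EF(x)+\sqrt{18}+\sqrt8\le\mathbb EF(x)+8.\qquad∎$$

*Proof of Proposition 3.2.* Write $\nabla^*G=-\operatorname{div}(WG)$. Stein's identity states that $-\mathbb E\langle G(b+Z),Z\rangle=\mathbb E\nabla^*G(b+Z)$ for Lipschitz $G$.

*Step 1: one field for each scale.* Fix $j\ge0$ and $t=3\cdot4^j$. Let $a(y)$ be the vector $h_t(2^jy)-2^jy$ divided by its norm $\|\cdot\|$, with $0/0=0$. Put $g=(h_t(b+\sqrt tZ)-b-\sqrt tZ)/\sqrt t$ and $\xi=-\langle a(2^{-j}b+\sqrt3Z),Z\rangle$. Then
$$k_t(b)=\mathbb E\big[\|Z\|^2-\|Z+g\|^2\big]=\mathbb E\big[2\|g\|\xi-\|g\|^2\big]\le\mathbb E\xi_+^2 .$$
Take $A$ and $F$ from Lemma 3.1, and define
$$A_j(x)=\mathbb EA\big(2^{-j}x+\sqrt{2-4^{-j}}\,Z\big),\qquad F_j(x)=\mathbb EF\big(2^{-j}x+\sqrt{2-4^{-j}}\,Z\big).$$
The smooth field $\bar A(x)=\mathbb EA(x+Z)$ satisfies $\nabla^*\bar A(x)=-\mathbb E\langle A(x+Z),Z\rangle$, and $A_j(x)=\mathbb E\bar A(2^{-j}x+\sqrt{1-4^{-j}}Z)$. Lemma 3.1 therefore yields
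$$\nabla^*A_j\ge2^{-j}(F_j-3)\ \text{ everywhere},\qquad\mathbb EF_j(b+Z)\ge m_j(b)/\sqrt3-8. \tag{9}$$
Moreover, $\|A_j\|\le1$, the $A_j$ are uniformly Lipschitz, $0\le F_j\le\sqrt d$, and $F_j$ is $3\cdot2^{-j}$-Lipschitz.

*Step 2: the margin.* Define
$$\Phi_j=\inf_{n\ge j}\sum_{i=j}^n(F_i-23),\qquad\Phi=\Phi_0 .$$
We have $\mathbb E\sum_i|F_i(b+Z)-\mathbb EF_i(b+Z)|\le6$. For $b\in\mathcal B$, (9) then gives
$$\mathbb E\Phi(b+Z)\ge\inf_{n\ge0}\sum_{i=0}^n\Big(\frac{m_i(b)}{\sqrt3}-37\Big)\ge\Big(\frac1{\sqrt3}-\frac{37}{100}\Big)m_0(b)\ge\frac{m_0(b)}5 .$$
This is part 2.

Each $\Phi_j$ is an infimum of $6\cdot2^{-j}$-Lipschitz functions. So it either has the same Lipschitz constant or is identically $-\infty$. Since $\mathcal B$ is nonempty, $\Phi_0$ is finite. The identity
$$\Phi_j=F_j-23+\min(0,\Phi_{j+1}) \tag{10}$$
then shows that all $\Phi_j$ are finite.

*Step 3: safety.* Let $v_j=\exp\min(0,\Phi_j)$. Put $u_0=\psi(\Phi)$ and $u_j=v_j$ for $j\ge1$, and define
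$$G=\sum_{j\ge0}4^{-j}u_jA_j .$$
This field is Lipschitz, and $\|G\|\le4/3+\sqrt d/2\le2\sqrt d$. Almost everywhere, $|\nabla u_j|\le6\cdot2^{-j}u_j$. Since $|WA_j|\le1$, (9) gives $\nabla^*(u_jA_j)\ge2^{-j}u_j(F_j-9)$. By Cauchy–Schwarz, $\|G\|^2\le2\sum_j8^{-j}u_j^2$. Hence
$$\nabla^*G-\tfrac12\|G\|^2\ge\sum_{j\ge0}8^{-j}u_j(F_j-9-u_j). \tag{11}$$

We claim that
$$v_j(F_j-9-v_j)\ge v_j(F_j-10)\ge10\,(v_j-v_{j+1}/8). \tag{12}$$
The first inequality holds because $v_j\le1$. The second is clear if $F_j\ge20$. Otherwise (10) gives $v_j\le e^{-3}v_{j+1}\le v_{j+1}/16$, so the right side is at most $-10v_j$, and the claim follows from $F_j\ge0$.

Weighted by $8^{-j}$, the right sides of (12) telescope. If $\Phi\le0$, then $u_0=v_0$ and the sum in (11) is at least $10v_0\ge u_0^2$. If $\Phi>0$, the terms with $j\ge1$ have a nonnegative sum. In that case $F_0\ge23+\Phi=21+2u_0$, so the term $j=0$ is at least $u_0^2$. In both cases $2\nabla^*G-\|G\|^2\ge2\psi(\Phi)^2$. Stein's identity gives part 1.

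*Step 4: fluctuations of the margin.* Let $b\in\mathcal B$, $f=\mathbb E\Phi(b+Z)\ge0$, $q=1+f/2$, and $\zeta=\Phi(b+Z)-f$. Since $\psi(z)^2\le1+(1+z/2)^2$ and $\mathbb E\zeta^2\le36$, we have $\mathbb EH\le q^2+10$. Next,
$$\log\psi(f+\zeta)\ge\log q+\frac{\zeta}{2q}-\frac{2(1+|\zeta|)^3}{q^2}.$$
For $\zeta\ge-f/2$, this follows from $\log(1+x)\ge x-x^2$ on $x\ge-1/2$. For $\zeta<-f/2$, it follows from $\log\psi(f+\zeta)\ge-|\zeta|$, $\log q\le|\zeta|$, and $q\le1+|\zeta|$.

Gaussian concentration gives $\mathbb E(1+|\zeta|)^3\le C$. Therefore $\bar H\ge q^2e^{-C/q^2}\ge q^2-C$. Since $q\ge m_0(b)/10$, part 3 follows. ∎

*Proof of Lemma 3.3.* Write $Z_u=X_u-b$, so that $\mathbb E[Z\mid\mathcal F_u]=Z_u/u$. The vector $\nu=Z_{t'}-(t'/t)Z_t$ is independent of $\mathcal F_t$ and has law $\mathcal N(0,vI_p)$, where $v=t'(t-t')/t$. Direct calculation gives
$$U=\frac{Z_t}t-\frac{\nu}{t-t'},\qquad\mathbb E[Z-U\mid\mathcal F_{t'}]=\frac{\nu}v .$$
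Let $\Delta=g-G$ and $\gamma=(t-t')/4$. Put $y=\|Z+G\|^2-\|Z+g\|^2$, and define $\hat y$ in the same way with $U$ in place of $Z$. Then $\hat y-y=2\langle\Delta,Z-U\rangle$ has mean zero given $\mathcal F_t$.

Given $\mathcal F_t$, the weight $\omega=S'(z+\gamma\hat y)$ is a function of $\nu$ with gradient $\frac12\omega(1-\omega)W\Delta$. By Stein's identity,
$$\mathbb E[\omega(\hat y-y)\mid\mathcal F_t]=\frac2v\,\mathbb E[\omega\langle\Delta,\nu\rangle\mid\mathcal F_t]=|W\Delta|^2\,\mathbb E[\omega(1-\omega)\mid\mathcal F_t].$$
We have $\|Z+G'\|^2=\|Z+G\|^2-\omega y-\omega(1-\omega)\|\Delta\|^2$ and $|W\Delta|\le\|\Delta\|$. Hence
$$\mathbb E[\|Z+G'\|^2\mid\mathcal F_t]\le\mathbb E[\|Z+G\|^2-\omega\hat y\mid\mathcal F_t].$$
By convexity of $S$, $\gamma\omega\hat y\ge S(z+\gamma\hat y)-S(z)$. The bound $S\ge0$ gives (4). The tangent bound $S(z+\gamma\hat y)\ge S(\mathbb Ez)+\chi(z+\gamma\hat y-\mathbb Ez)$ gives (5). We apply these bounds conditionally on $\mathcal F_t$ and then integrate nonnegative conditional risks, so no moment condition on $G$ or $g$ is needed. ∎

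*Proof of Theorem 2.1.* It suffices to construct a safe estimator satisfying the second statement. Indeed, if $\inf_tk_t(b)\ge10^4$ then (2) holds, and otherwise (1) follows from safety once $C\ge10^4$.

If no $b$ satisfies (2), take $h^\circ(X)=X$. Otherwise use the algorithm of Section 3.2. For the rescaled procedure, $m_j(b/\sigma)^2=k_{4^{j+1}}(b)_+$, so (2) says exactly that $b/\sigma\in\mathcal B$. By Jensen's inequality, $R(h^\circ,b)\le\mathbb E\|Z+G_N\|^2$.

For any $\mathcal F_t$-measurable $g$,
$$\mathbb E\|Z+g\|^2=d-d/t+\mathbb E\|(X_t-b)/t+g\|^2 .$$
Together with Proposition 3.2, this gives
$$\mathbb E\|Z+G_0\|^2\le d-\tfrac32\mathbb EH,\qquad\mathbb E\|Z+g_n\|^2=d-k_{t_n}(b)/t_n. \tag{13}$$

*Safety.* Note that $t_n-t_{n+1}=s_n/2$. Define
$$\Psi(\ell)=\sum_{n<N}\frac8{s_n}\log(1+x_n^2),\qquad x_n=\frac{s_ne^\ell}{128}.$$
The $x_n$ form a geometric sequence with ratio $1/2$, so
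$$\Psi''(\ell)=\frac{e^\ell}4\sum_{n<N}\frac{x_n}{(1+x_n^2)^2}\le\frac{e^\ell}4\sum_{n<N}\min(x_n,1/x_n)\le e^\ell. \tag{14}$$
Both $\Psi$ and $\Psi'$ vanish at $-\infty$, so $\Psi(\ell)\le e^\ell$. Summing (4) over $n$ gives, for every $b$,
$$\mathbb E\|Z+G_N\|^2\le d-\tfrac32\mathbb EH+\mathbb E\Psi(\log H)\le d .$$

*Precision.* Let $b$ satisfy (2), and put $k=\inf_{1\le t\le4}k_t(b)\le d$. We must show that the risk is at most $d-k+C$. By safety, we may assume that $k$ exceeds a large universal constant. Then Proposition 3.2 gives $\bar H\ge k/200$.

Let $\chi_n=S'(\mathbb Ez_n)$ and $e_n=(8/s_n)(\mathbb ES(z_n)-S(\mathbb Ez_n))\ge0$. By (14), the function $e^\ell-\Psi(\ell)$ is convex. Jensen's inequality gives
$$\sum_{n<N}e_n=\mathbb E\Psi(\log H)-\Psi(\log\bar H)\le\mathbb EH-\bar H\le C .$$
Define $\rho_0=k$ and $\rho_{n+1}=(1-\chi_n)\rho_n+\chi_nks_n$. By (13), $\mathbb E\|Z+g_n\|^2\le d-k+ks_n$. Induction with (5) yields
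$$\mathbb E\|Z+G_N\|^2\le d-k+\rho_N+\sum_{n<N}e_n .$$

It remains to bound $\rho_N$. By induction $\rho_n\ge ks_n$, so $\rho_n$ is nonincreasing. Let $m$ be the first index with $s_m\bar H<256$, or $m=N$ if there is no such index below $N$. For $n<m$ we have $\chi_n\ge3/4$. Thus $\rho_n\le3ks_n$ implies $\rho_{n+1}\le(3-2\chi_n)ks_n\le3ks_{n+1}$. Since $\rho_0=3ks_0$,
$$\rho_N\le\rho_m\le3ks_m\le3\max(256k/\bar H,\ 1)\le C.\qquad∎$$

### A.3 Proofs for Section 4

Let $\alpha=C_1\sqrt{(\log d)/d}$. We choose the universal constant $C_1$ large, and then $d_0$ large. We use Bernstein's inequality $\mathbb P(|\|Z\|^2-d|>x)\le2e^{-c\min(x^2/d,x)}$ and the Chernoff bounds
$$\mathbb P(\|Z\|^2\ge(2-x)d)\le e^{-\Lambda+xd/2}\quad(x\ge0),\qquad\mathbb P(\|Z\|^2<d/10)\le e^{9d/20}10^{-d/2}\le e^{-\Lambda}. \tag{15}$$

*Proof of Theorem 4.1, part 1.* Let $h_t(x)=\sqrt t\,h(x/\sqrt t)$, and call $b$ *good* if $\bar R(h,b)\le d-10^4$. At other points the claimed bound follows from safety. If no point is good, take $h^\circ(X)=X$. Otherwise take $G$ and $\Phi$ from Proposition 3.2. By Jensen's inequality, it suffices to build a randomized estimator.

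*Step 1: splitting.* Let $n=\lceil d\rceil$. Take $\alpha_1=\alpha_2=\alpha$ and $\alpha_i=d^{-4}$ for $3\le i\le n+2$. Choose $\alpha_0\ge1-3\alpha$ so that $\sum_i\alpha_i=1$. Draw independent $\nu_i\sim\mathcal N(0,I_p/\alpha_i)$ and set $X^i=X+\nu_i-\sum_j\alpha_j\nu_j$. Then $X^i=b+Z^i/\sqrt{\alpha_i}$, where the $Z^i$ are independent standard normal vectors and $Z=\sum_i\sqrt{\alpha_i}Z^i$.

Define
$$\tilde X=X+\frac1{nd^2}\sum_{i\ge3}G(X^i/d^2),\qquad E_1=\{\Phi(X^i/d^2)\ge0\text{ for some } i\ge3\},$$
and let $\tilde Z=\tilde X-b$. Then $\|\tilde Z-Z\|\le1$. By convexity and part 1 of Proposition 3.2,
$$\mathbb E\|\tilde Z\|^2\le d-2d^{-4}\,\mathbb P(\Phi(X^3/d^2)\ge0)\le d-d^{-5}\,\mathbb P(E_1). \tag{16}$$
If $b$ is good, then $b/d^2\in\mathcal B$, and each $\Phi(X^i/d^2)$ has mean at least $20$ and variance at most $36$. In that case $\mathbb P(E_1^c)\le e^{-d}$.

*Step 2: screening.* Let $\hat b=h_{1/\alpha_0}(X^0)$, $\Delta=\hat b-\tilde X$, and $m=-\langle\Delta,\tilde Z\rangle$. The loss of $\tilde X+\omega\Delta$ is $L(\omega)=\|\tilde Z\|^2-2\omega m+\omega^2\|\Delta\|^2$. We estimate $m$ by $\hat m=d-\langle\Delta,\tilde X-X^2\rangle$.

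Write $\Delta=\Delta_0-\sqrt\alpha Z^2$, where $\Delta_0$ depends only on the other copies. Given those copies, $\langle\Delta_0,Z^2\rangle=\|\Delta_0\|\zeta$, with $\zeta$ centered normal of variance at most one. Therefore
$$|\hat m-m|=\Big|\frac{\|\Delta_0\|\zeta}{\sqrt\alpha}+d-\|Z^2\|^2\Big|\le\frac{\|\Delta\|^2}8+\Xi,\qquad\Xi=\frac{2\zeta^2}\alpha+\|Z^2\||\zeta|+\big|\|Z^2\|^2-d\big|.$$
Put $e=(\Xi-\alpha d)_+$. The Gaussian and Bernstein tail bounds show that $e$ has conditional mean at most $d^{-7}$.

Let $m_-=\hat m-\|\Delta\|^2/8-\alpha d$, and let $\hat\omega$ be the projection of $2m_-/\|\Delta\|^2$ onto $[0,1]$. Then
$$m-\|\Delta\|^2/4-2\alpha d-e\le m_-\le m+e .$$
We have $L(\omega)-L(0)=\omega(\omega\|\Delta\|^2-2m)$ and $L(\omega)-L(1)=(1-\omega)(2m-(1+\omega)\|\Delta\|^2)$. It follows that
$$L(\hat\omega)\le\|\tilde Z\|^2+2e,\qquad L(\hat\omega)\le\|\hat b-b\|^2+(4\alpha d-\|\Delta\|^2/2)_++2e. \tag{17}$$

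*Step 3: the estimator and its safety.* Let $\check b=h_{1/\alpha}(X^1)$ and
$$E_2=\{\|X^0-\check b\|^2\le(2-10\alpha)d,\ \ \|\hat b-\check b\|\le\alpha\sqrt d\}.$$
The estimator is $\tilde X$ on $E_1^c$, $\hat b$ on $E_1\cap E_2$, and $\tilde X+\hat\omega\Delta$ on $E_1\setminus E_2$.

Condition on all copies except $X^0$. Expanding the squares, there are centered normal variables $\zeta_1,\zeta_2$ of variance at most one such that
$$\|\tilde Z\|^2\ge\alpha_0\|Z^0\|^2-\zeta_1^2,\qquad\|X^0-\check b\|^2\ge\|Z^0\|^2+(1-\alpha)\|\check b-b\|^2-2\zeta_2^2/\alpha .$$
Let $\Xi'=|\|Z^0\|^2-d|+\zeta_1^2+2\zeta_2^2/\alpha$. On $E_2$,
$$\|\hat b-b\|^2\le\frac{\|\check b-b\|^2}{1-\alpha}+\alpha d\le(1-6\alpha)d+2\Xi'\le\|\tilde Z\|^2+3(\Xi'-\alpha d)_+ .$$
The variable $(\Xi'-\alpha d)_+$ also has conditional mean at most $d^{-7}$. The event $E_1$ depends on neither $X^0$ nor $X^2$. With (17), the risk is therefore at most $\mathbb E\|\tilde Z\|^2+5d^{-7}\mathbb P(E_1)$. By (16), this is at most $d$.

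*Step 4: precision.* Let $b$ be good and $\rho=\bar R(h,b)$. The risks of $\hat b$ and $\check b$ are at most $\rho/\alpha_0$ and $\rho/\alpha$. The event $E_2$ holds if both are within $\alpha\sqrt d/2$ of $b$ and $\|Z^0\|^2\le(2-20\alpha)d$. By Markov's inequality and (15),
$$\mathbb P(E_2^c)\le8\rho/(\alpha^3d)+e^{-\Lambda+10\alpha d}.$$
If $\|\Delta\|^2<8\alpha d$ and $\|Z\|^2\ge d/10$, then $\|\hat b-b\|^2\ge d/20$. Hence
$$(4\alpha d-\|\Delta\|^2/2)_+\le80\alpha\|\hat b-b\|^2+4\alpha d\,\mathbf 1\{\|Z\|^2<d/10\}.$$
The event $E_2$ does not depend on $X^2$. By (15) and (17), the risk is at most
$$(1+80\alpha)\rho/\alpha_0+4\alpha de^{-\Lambda}+2d^{-7}\mathbb P(E_2^c)+\mathbb E[\|\tilde Z\|^2\mathbf 1_{E_1^c}].$$
By Cauchy–Schwarz, the last term is at most $Cde^{-d/2}\le Cde^{-\Lambda}$. The total is at most $(1+C\alpha)\rho+de^{-\Lambda+C\alpha d}$. ∎

*Proof of Theorem 4.1, part 2.* Let $h$ be safe. Define the shell $\mathcal S=\{b:1+2\alpha\le\|b\|/\sqrt d\le1+3\alpha\}$ and the event
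$$E=\{\|h(X)\|\ge\alpha\sqrt d,\ \ \|X\|^2\le(2+10\alpha)d\}.$$
For $b\in\mathcal S$, safety and Markov's inequality give $\mathbb P_b(\|h(X)\|<\alpha\sqrt d)\le(1+\alpha)^{-2}\le1-\alpha$. Since $\|X\|^2=\|b\|^2+2\langle b,Z\rangle+\|Z\|^2$, the second condition in $E$ fails with probability at most $\alpha/2$. So $\mathbb P_b(E)\ge\alpha/2$ for $b\in\mathcal S$.

Choose coordinates in which $W=\operatorname{diag}(w_i)$ with $w_1=1$. For $u>0$ and a standard normal vector $\zeta$, put
$$b_i(u)=\Big(\frac{uw_i}{1+u(1-w_i)}\Big)^{1/2}\zeta_i .$$
Then $\log\|b(u)\|$ is nondecreasing and $\frac12$-Lipschitz as a function of $\log u$, and $u\zeta_1^2\le\|b(u)\|^2\le u\|\zeta\|^2$.

With probability at least $1/5$, we have $\zeta_1^2\ge1$ and $\|\zeta\|^2\le10d$. On this event, $b(u)$ crosses $\mathcal S$ as $u$ runs from $1/10$ to $4d$. It stays in $\mathcal S$ for an interval of $\log u$ of length at least $2\log\frac{1+3\alpha}{1+2\alpha}\ge\alpha$. By Fubini's theorem, some deterministic $u$ satisfies $\mathbb P(b(u)\in\mathcal S)\ge\alpha/(5\log(40d))$.

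Under this prior, $X$ has marginal law $Q=\mathcal N(0,(I-2sW)^{-1})$ with $2s=u/(1+u)$. Thus $Q(E)\ge\alpha^2/(10\log(40d))$. On $E$,
$$\frac{d\mathbb P_0}{dQ}=\exp\big(-s\|X\|^2-\tfrac12\log\det(I-2sW)\big)\ge e^{-\Lambda-5\alpha d}.$$
Therefore $R(h,0)\ge\alpha^2d\,e^{-\Lambda-5\alpha d}\,Q(E)\ge d\,e^{-\Lambda-6\alpha d}$ for $d\ge d_0$. ∎

*Proof of Corollary 4.2.* The upper bound follows from part 1 of Theorem 4.1, from (6), and from $V=d/\kappa$. For the lower bound, $B^*(\{\delta_0\})=0$ gives $\mathcal A(h)\ge R(h,0)/V$, and part 2 applies. ∎
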